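\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,mathtools,amsthm,booktabs}
\usepackage[ruled,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bg}{\boldsymbol{g}}
\newcommand{\bh}{\boldsymbol{h}}
\newcommand{\bp}{\boldsymbol{p}}
\newcommand{\bq}{\boldsymbol{q}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\brho}{\boldsymbol{\rho}}
\newcommand{\bLam}{\boldsymbol{\Lambda}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\gap}{gap}
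\DeclareMathOperator{\cg}{cg}
\DeclareMathOperator{\wid}{width}
\DeclareMathOperator{\Reg}{Reg}

\title{Bounded Regret for Recommendations in Unknown Many-Agent Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A moderator repeatedly recommends actions to $n$ agents, each with at most $m$ actions, and sees only what they then play. Alanqary, Baba, Wu and Bayen showed that the agents' cumulative incentive to deviate over $T$ rounds can be held to $O(nM\log T)$, where $M$, the number of action profiles, is exponential in $n$. Recent algorithms for online inverse optimization remove the factor $\log T$ but leave a power of $M$. We remove both. Under best-response and quantal-response feedback, one algorithm has expected regret $O(n^8m^7\log^4 m)$ for every horizon and every game with utilities in $[0,1]$. Moreover, after $\mathrm{poly}(n,m,\log(1/\delta))$ rounds, the expected regret of all remaining rounds together is at most $\delta$. This holds although an exact correlated equilibrium cannot in general be learned in finite time. The main step shows that a moderator who holds a sufficiently accurate approximate equilibrium can go on learning forever at arbitrarily small total cost.
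\end{abstract}

\section{Introduction}
A navigation service or a pricing assistant can advise its users but cannot bind them, and it sees their choices rather than their payoffs. When users affect one another, the advice is worth following only if it forms a correlated equilibrium (CE) of a game that the platform does not know. Alanqary, Baba, Wu and Bayen \cite{ABWB} model the platform as a moderator who is charged, in each round, for what the agents gain by disobeying. Suppose there are $n$ agents, at most $m$ actions per agent, and $M\le m^n$ action profiles. Their regret theorem \cite[Theorems 3 and 8]{ABWB} bounds the total charge over $T$ rounds by $O(nM\log T)$, under best-response (BR) and quantal-response (QR) feedback.

This bound diverges with time, and it is exponential in the number of agents. We ask whether either feature is necessary:
\begin{center}
\emph{Can a moderator who sees only actions advise strategic agents forever, at a total cost that is polynomial in the numbers of agents and actions?}
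\end{center}

\paragraph{Our contributions}
The answer is yes, for the protocol, choice models and regret of \cite{ABWB}.

\begin{theorem}[Informal regret bound]
Under BR and QR feedback, the moderator can guarantee expected regret $O(n^8m^7\log^4m)$ for all horizons at once. For any $\delta>0$, the moderator can also guarantee that the rounds after the first $\mathrm{poly}(n,m,\log(1/\delta))$ have total expected regret at most $\delta$.
\end{theorem}

The algorithm does not need to know the horizon, the choice model, or the rationality parameter. The game may have ties and dominated actions. Table~\ref{tab:bounds} compares the bounds.

\begin{table}[h]
\centering
\begin{tabular}{lccc}
\toprule
 & Regret & Bounded in $T$ & Polynomial in $n,m$\\
\midrule
Alanqary et al.\ \cite{ABWB} & $O(nM\log T)$ & no & no\\
Their reduction combined with \cite{Gupta} & $O(n\sqrt M)$ & yes & no\\
Theorem~\ref{thm:main} & $O(n^8m^7\log^4 m)$ & yes & yes\\
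\bottomrule
\end{tabular}
\caption{Regret when the stacked vector of utility differences lies in the unit ball, as in \cite{ABWB}. The last row needs only that each utility difference be bounded.}
\label{tab:bounds}
\end{table}

A fast method for learning approximate equilibria does not by itself give bounded regret. Even in $2\times2$ games the moderator may never reach an exact CE (Proposition~\ref{prop:limits}), so settling on any mechanism makes the regret diverge. Learning again at finer and finer accuracies pays for exploration infinitely often. Our main step is to make the cost of this exploration summable.

\begin{theorem}[Informal warm-start result]
Given an $\epsilon$-CE with $\epsilon=(\delta/M)^{c}$, for an absolute constant $c$, and no other information about the utilities, the moderator can recommend forever with total expected regret at most $\delta$.
\end{theorem}

The moderator moves slowly from the given mechanism toward an equilibrium of an estimated game, and turns back at the first deviation that improves the estimate substantially. We show that this happens before the incentives to deviate become large, although their size is never observed.

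The warm start must be exponentially accurate in $n$, but this amounts to only $O(n\log m+\log(1/\delta))$ bits of precision. We obtain it in polynomially many rounds from an envelope identity, which expresses the relevant payoff differences through $nm^2$ unknown numbers.

Our improvement concerns games with many agents. For a small number of agents the second row of Table~\ref{tab:bounds} is better, and the moderator can choose between the two algorithms in advance. We do not optimize exponents or bound running time. Our guarantee is in expectation, as regret is defined in \cite{ABWB}, whereas their analysis also applies to each trajectory.

\subsection{Related work}
\paragraph{Contextual search and inverse optimization}
The algorithm of \cite{ABWB} reduces to the cutting-plane game of Gollapudi et al.\ \cite{Gollapudi}. In dimension $d$, regret $O(d)$ for all horizons was obtained by Dewasurendra (see the account in \cite{Gupta}) and by Cai et al.\ \cite{Cai}. Sakaue \cite{Sakaue} reached the optimal $O(\sqrt d)$ for inverse optimization, and Gupta et al.\ \cite{Gupta} reached it deterministically in the cutting-plane game. In the reduction of \cite{ABWB}, $d<nM$ and the cuts have norm at most $\sqrt{2n}$, which gives the second row of Table~\ref{tab:bounds}. For utilities in $[0,1]$, applying \cite{Gupta} agent by agent gives $O(nM)$. Since $\sqrt d$ is optimal, a better general-purpose algorithm for the cutting-plane game cannot remove the dependence on $M$.

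\paragraph{Equilibria of unknown games}
Bei, Chen and Zhang \cite{BCZ} proposed equilibria of an estimated game and used deviations as cuts, in order to find Nash equilibria. The same idea underlies \cite{ABWB} and our Section~\ref{sec:regret}. Line searches across best-response regions appear in \cite{LCM,GM}. Zhang et al.\ \cite{Zhang} and Yorulmaz and Ba\c{s}ar \cite{YB} learn games with the help of payments, which our moderator cannot make. When expected payoffs can be evaluated, Papadimitriou and Roughgarden \cite{PR} compute a CE by turning the existence proof of Hart and Schmeidler \cite{HS} into a cutting-plane method. Lemma~\ref{lem:hope} is a version of their argument. The identity that replaces payoff evaluations here is the envelope theorem familiar from mechanism design \cite{MS}.

\paragraph{Cautious exploration}
Approaching an unknown threshold in small steps from the safe side is the idea behind the pricing algorithm of Kleinberg and Leighton \cite{KL}. Limiting losses relative to a known baseline is the subject of conservative bandits \cite{Wu}. In our setting the baseline is only approximately safe. Agents may disobey at every step, so a deviation cannot by itself be the signal to stop.

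\section{Model and preliminaries}
\label{sec:model}
There are $n\ge2$ agents. Agent $i$ has actions $A_i=[m_i]$ with $m_i\ge2$ and an unknown utility $u_i:A\to[0,1]$, where $A=\prod_iA_i$. Put $m=\max_im_i$, $M=|A|$ and $d_i=|A_{-i}|$, so that $4\le nm\le M\le m^n$. For $a\in A_i$ and $\bx\in\Delta(A)$, the vectors $\bu_i(a,\cdot),\bx(a,\cdot)\in\R^{d_i}$ collect the entries in which agent $i$ plays $a$. Define
\[
\bw_i(a,b)=\bu_i(b,\cdot)-\bu_i(a,\cdot),\qquad
\varphi_i(a,b,\bx)=\langle\bx(a,\cdot),\bw_i(a,b)\rangle,\qquad
\gap(\bx)=\max_{i,a,b}\varphi_i(a,b,\bx).
\]
The gap lies in $[0,1]$ and is $1$-Lipschitz for $\|\cdot\|_1$. The distribution $\bx$ is an $\epsilon$-CE if $\gap(\bx)\le\epsilon$, and a CE if $\gap(\bx)=0$. Every finite game has a CE \cite{HS}.

A \emph{belief} of agent $i$ is a vector $\bz\in\R_+^{d_i}$, not necessarily normalized. We write $u_i(b,\bz)=\langle\bu_i(b,\cdot),\bz\rangle$ and $BR_i(\bz)=\arg\max_bu_i(b,\bz)$.

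\paragraph{Recommendations and choice models.}
In each round the moderator announces a mechanism $\bx\in\Delta(A)$, draws $\ba\sim\bx$, tells each agent $i$ only $a_i$, and sees the profile $\ba^\star$ that is played. Under BR feedback, $a_i^\star$ is uniform on $BR_i(\bx(a_i,\cdot))$. Under QR feedback, it is drawn from the actions $b$ with $\varphi_i(a_i,b,\bx)\ge0$, with weights $\exp(\beta\varphi_i(a_i,b,\bx))$ for an unknown $\beta\ge0$. We use only two properties of these models.

\begin{definition}[Responsive agents]
Let $\kappa\in(0,1]$. The agents are $\kappa$-responsive if, conditionally on the past, on $\bx$ and on $\ba$, every agent $i$ satisfies
\begin{itemize}
\item[(R1)] $\varphi_i(a_i,a_i^\star,\bx)\ge0$ with probability one;
\item[(R2)] $a_i^\star\in BR_i(\bx(a_i,\cdot))$ with probability at least $\kappa$.
\end{itemize}
\end{definition}

BR agents are $1$-responsive. QR agents are $1/m$-responsive for every $\beta$, because a best response has the largest weight.

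If $(i,a,b)$ attains $\gap(\bx)$, then $a$ is recommended to $i$ with probability $\|\bx(a,\cdot)\|_1\ge\gap(\bx)$. By (R2), in any round with mechanism $\bx$,
\begin{equation}\label{eq:detect}
\Pr\big[\varphi_i(a_i,a_i^\star,\bx)=\gap(\bx)\text{ for some }i\ \big|\ \text{past}\big]\ \ge\ \kappa\gap(\bx).
\end{equation}

\paragraph{Regret.}
As in \cite{ABWB}, the regret of round $t$ and the cumulative regret are
\[
r_t=\sum_{i=1}^n\varphi_i\big(a_i^{(t)},a_i^{\star(t)},\bx^{(t)}\big)\in[0,n],
\qquad \Reg_T=\E\sum_{t=1}^Tr_t .
\]
As there, $\varphi_i$ is not divided by the probability of the recommendation, and we make no claim about that variant. The unit-ball assumption of \cite{ABWB} bounds every entry of every $\bw_i(a,b)$ by $2$. Subtracting $\min_bu_i(b,\ba_{-i})$ and halving puts such a game in our form, preserves (R1) and (R2), and halves the regret. Our bounds therefore apply to their setting up to a factor of $2$.

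\paragraph{Cutting planes with slack.}
Both of our algorithms use shallow cuts, a classical device \cite{GLS}. Let $\cC\subset\R^d$ be a convex body with center of gravity $\bg=\cg(\cC)$, and let $\wid(\cC,\bq)=\max_{\bv,\bv'\in\cC}\langle\bq,\bv-\bv'\rangle$.

\begin{definition}[Reports]
A \emph{report} for $\cC$ is a pair $(\bq,s)$ with $s>0$ and $\langle\bq,\bg\rangle\le s$. It is \emph{informative} if $\wid(\cC,\bq)>12d^2s$. To \emph{cut} with it is to replace $\cC$ by the convex body $\{\bv\in\cC:\langle\bq,\bv-\bg\rangle\ge-3s\}$.
\end{definition}

\begin{lemma}\label{lem:cuts}
Suppose that initially $\bth+[-\sigma,\sigma]^d\subseteq\cC\subseteq[-2,2]^d$, where $\sigma>0$. Consider a sequence of reports, each for the current body and each satisfying
\begin{equation}\label{eq:valid}
\langle\bq,\bth\rangle\ge-s\qquad\text{and}\qquad\sigma\|\bq\|_1\le s .
\end{equation}
Suppose that only informative reports are used to cut. Then there are at most $6d\ln(2/\sigma)$ cuts, and every uninformative report satisfies $\langle\bq,\bth\rangle\le13d^2s$.
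\end{lemma}

The proof is in Appendix~\ref{app:cuts}. The moderator can test whether a report is informative, since $\bth$ and $\sigma$ enter only the analysis.

\section{Limits on learnability}
We first record what no algorithm can avoid.

\begin{proposition}\label{prop:limits}
Fix any algorithm and assume BR feedback.
\begin{itemize}
\item[(i)] Some game with $n$ agents and two actions per agent has $\Reg_1\ge n/4$.
\item[(ii)] There is a distribution over $2\times2$ games under which $\E r_t\ge16^{-t}/32$ for every $t$, and with probability one none of the mechanisms $\bx^{(1)},\bx^{(2)},\dots$ is a CE.
\end{itemize}
\end{proposition}

\begin{proof}
(i) Give each agent utility $1$ for one uniformly random action and $0$ for the other. An agent whose recommendation has marginal $(\pi,1-\pi)$ contributes $(\pi^2+(1-\pi)^2)/2\ge1/4$ in expectation.

(ii) Call the actions $0$ and $1$, and draw $\vartheta$ uniformly from $(0,1)$. Let $u_1(0,0)=\vartheta$, $u_1(1,1)=1-\vartheta$ and $u_2(0,1)=u_2(1,0)=1$, with all other utilities zero. For a mechanism $\bx$ put
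\[
(s_1,s_2,s_3,s_4)=\big(\vartheta x_{00},\,(1-\vartheta)x_{01},\,(1-\vartheta)x_{11},\,\vartheta x_{10}\big),\qquad p=x_{01}+x_{11}.
\]
The four possible deviations give $s_{j+1}-s_j\le\gap(\bx)$, with indices modulo $4$. Hence
\[
|\vartheta-p|=|(s_1-s_3)+(s_4-s_2)|\le4\gap(\bx).
\]
Fix the moderator's random seed, including the part used to sample profiles. The value of $p$ in round $t$ is then determined by the earlier responses, so it lies in a set of at most $4^{t-1}$ numbers that does not depend on $\vartheta$. Almost surely $\vartheta$ belongs to none of these sets. With probability at least $1/2$ it is at distance at least $4^{-t}$ from the set for round $t$. By \eqref{eq:detect}, $\E r_t\ge\E[\gap(\bx^{(t)})^2]\ge16^{-t}/32$.
\end{proof}

Thus the regret must grow with $n$, and $\Omega(\log(1/\delta))$ rounds must pass before the remaining regret is at most $\delta$. By \eqref{eq:detect}, a mechanism with positive gap that is used infinitely often produces infinite regret. An algorithm with bounded regret must therefore try infinitely many mechanisms in these games.

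\section{Algorithm for learning a warm start}
\label{sec:start}
This section constructs the mechanism from which Section~\ref{sec:regret} starts. Fix $\epsilon\in(0,1)$ and set
\[
D=nm^2,\quad L=\ln\frac M\epsilon,\quad \tau=\frac{\epsilon}{42D^2},\quad R=\Big(\frac M\epsilon\Big)^{20},\quad I=nm+\Big\lceil6D\ln\frac{2R}\tau\Big\rceil .
\]
We describe the algorithm in terms of \emph{queries}. A query names an agent $i$ and a nonzero belief $\bz$, and a correct answer is any element of $BR_i(\bz)$. The proof of Theorem~\ref{thm:start} implements queries by recommendations.

\paragraph{Finding anchors.}
An \emph{anchor} for $b\in A_i$ is a belief $\bh$ with $\|\bh\|_1\le1$ such that $b\in BR_i(\bh)$ and $b\in BR_i(\bz+R\bh)$ for all $\bz\in\Delta(A_{-i})$.

To \emph{probe} a belief $\bz$ with $\|\bz\|_1\le1$, draw $\boldsymbol\xi$ uniformly from $(0,\tau/d_i]^{d_i}$, query $\bh=(\bz+\boldsymbol\xi)/2$, and return the answer $c$ together with $\bh$. The probe is \emph{generic} if $|\langle\bw,\bh\rangle|\ge\|\bw\|_\infty/R$ for all vectors $\bw=\bw_i(a,b)$.

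\begin{lemma}\label{lem:probe}
A probe fails to be generic with probability at most $2m^2M/(R\tau)$. If it is generic and correctly answered, then $\bh$ is an anchor for $c$, and $u_i(c,\bz)\ge\max_bu_i(b,\bz)-\tau$.
\end{lemma}

\begin{proof}
Fix $\bw\ne0$ and condition on all coordinates of $\boldsymbol\xi$ except one where $\bw$ is largest in absolute value. Then $\langle\bw,\bh\rangle$ is uniform on an interval of length $\tau\|\bw\|_\infty/(2d_i)$, so the condition for $\bw$ fails with probability at most $4d_i/(R\tau)$. There are at most $m^2/2$ unordered pairs of actions.

Now let $\bw=\bw_i(b,c)$ for any $b$. A correct answer gives $\langle\bw,\bh\rangle\ge0$, hence $\langle\bw,\bz\rangle\ge-\|\boldsymbol\xi\|_1\ge-\tau$. Genericity gives $R\langle\bw,\bh\rangle\ge\|\bw\|_\infty$, hence $\langle\bw,\bz'+R\bh\rangle\ge0$ for every $\bz'\in\Delta(A_{-i})$.
\end{proof}

\paragraph{Measuring losses.}
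Let $\ell_i(b,\bz)=\max_cu_i(c,\bz)-u_i(b,\bz)$ be the loss from playing $b$ at $\bz$. As the belief moves from $\bz$ in the direction of an anchor for $b$, this loss falls to zero. Its rate of decrease depends only on the current best response. The rates are unknown, but they are the same for every $\bz$.

\begin{lemma}\label{lem:envelope}
Given $\bz\in\Delta(A_{-i})$ and a belief $\bh$, there is a procedure that makes $O(mL)$ queries and outputs $\boldsymbol\lambda\in\R_+^{m_i}$ with $\|\boldsymbol\lambda\|_1\le R$, whatever the answers. If the answers are correct and $\bh$ is an anchor for $b$, then
\[
\Big|\ell_i(b,\bz)-\sum_{c\in A_i}\lambda_c\theta_c\Big|\le\tau,
\qquad\text{where }\theta_c=u_i(b,\bh)-u_i(c,\bh)\in[0,1].
\]
\end{lemma}

\begin{proof}
We label a point $t\in[0,R]$ with the answer to the query $\bz+t\bh$. Begin by labeling $0$ and $R$.

A \emph{scan} starts at $0$ and alternates two moves until it reaches $R$. The first move jumps to the rightmost labeled point that has the current label. The interval covered, possibly a single point, is a \emph{block}. The second move steps to the next labeled point, and the interval covered is a \emph{hole}. Different blocks have different labels, so there are at most $m$ holes.

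After a scan, discard the points interior to blocks, label the midpoint of every hole, and scan again. A new block cannot end at the left endpoint of an old block of positive length, because the right endpoint has the same label. Hence every new hole is one half of an old hole. After $k=\lceil\log_2(mR/\tau)\rceil=O(L)$ refinements and at most $2+mk$ queries, the holes have total length at most $\tau$. Let $\lambda_c$ be the length of the block labeled $c$, or $0$ if there is none.

For correctness, consider
\[
F(t)=\ell_i(b,\bz+t\bh)=\max_c\{u_i(c,\bz)-u_i(b,\bz)-t\theta_c\}.
\]
We have $F(0)=\ell_i(b,\bz)$, and $F(R)=0$ because $\bh$ is an anchor. Action $c$ attains the maximum at both ends of its block, so $F$ falls by exactly $\lambda_c\theta_c$ across that block. Since $F$ is $1$-Lipschitz, it changes by at most $\tau$ across all holes together.
\end{proof}

\paragraph{Generating a candidate.}
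Any guess of the rates turns these measurements into estimated losses. The next lemma finds an approximate equilibrium for the estimates, even when they do not come from a game. It follows the method of \cite{PR} and is proved in Appendix~\ref{app:hope}.

\begin{lemma}\label{lem:hope}
Let $B_i\subseteq A_i$ be nonempty. Suppose a subroutine takes a product distribution $\bp$ on $\prod_iB_i$ and returns arbitrary numbers $\hat\ell_i(b)\in[-2R,2R]$ for $i\in[n]$, $b\in B_i$. Then with $k\le1+3D\ln(1+4R/\tau)$ calls, at adaptively chosen $\bp^1,\dots,\bp^k$, one can find $\boldsymbol\alpha\in\Delta([k])$ such that
\[
\sum_{j=1}^k\alpha_j\,p_i^j(a)\big(\hat\ell_i^j(a)-\hat\ell_i^j(b)\big)\le\tau
\qquad\text{for all }i\text{ and all }a,b\in B_i .
\]
\end{lemma}

Algorithm~\ref{alg:start} keeps a set $B_i$ of discovered actions for each agent, a belief $\bh_{i,b}$ for each $b\in B_i$, and a knowledge set $\cC\subset\R^D$ for the rates. Coordinates of $\R^D$ are indexed by $(i,b,c)\in[n]\times[m]\times[m]$.

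Given $\bg=\cg(\cC)$, we use the following subroutine in Lemma~\ref{lem:hope}. On input $\bp^j$, run Lemma~\ref{lem:envelope} with $\bz=\bp^j_{-i}$ and $\bh=\bh_{i,b}$, for every $i$ and $b\in B_i$. Let $\bLam^j_{i,b}\in\R^D$ hold the output in coordinates $(i,b,\cdot)$ and zeros elsewhere, and return $\hat\ell^j_i(b)=\langle\bLam^j_{i,b},\bg\rangle\in[-2R,2R]$. From the resulting weights define, for $a,b\in B_i$,
\begin{equation}\label{eq:candidate}
\bx=\sum_j\alpha_j\bp^j,\qquad
\bq_{i,a,b}=\sum_j\alpha_j\,p_i^j(a)\big(\bLam^j_{i,a}-\bLam^j_{i,b}\big).
\end{equation}
Then $\|\bq_{i,a,b}\|_1\le2R$ and $\langle\bq_{i,a,b},\bg\rangle\le\tau$. In particular, $(\bq_{i,a,b},3\tau)$ is a report for $\cC$.

\begin{algorithm}[h]
\caption{Learning a warm start}
\label{alg:start}
\DontPrintSemicolon
\KwIn{Accuracy $\epsilon$}
\KwOut{A mechanism $\bx$}
For each $i$, probe the zero belief to get $(c,\bh)$, and set $B_i\gets\{c\}$, $\bh_{i,c}\gets\bh$\;
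$\cC\gets[-2,2]^D$\;
\For{$I$ iterations}{
 Compute $\bx$ and the vectors $\bq_{i,a,b}$ in \eqref{eq:candidate}\;
 For each $i$ and $a\in B_i$, probe $\bx(a,\cdot)$ and call the answer $c(i,a)$\;
 \uIf{some $c(i,a)\notin B_i$}{add one such action to $B_i$ and store the belief returned by its probe\;}
 \uElseIf{some report $(\bq_{i,a,c(i,a)},3\tau)$ is informative}{cut $\cC$ with one such report\;}
 \Else{\Return $\bx$\;}
}
\Return an arbitrary mechanism\;
\end{algorithm}

\begin{theorem}\label{thm:start}
With $\kappa$-responsive agents, Algorithm~\ref{alg:start} can be carried out so that it always ends within $O(\kappa^{-1}n^3m^6\log^4(M/\epsilon))$ rounds, and its output satisfies $\Pr[\gap(\bx)>\epsilon]\le\epsilon$.
\end{theorem}

\begin{proof}
\textbf{Step 1: Implementing the queries.}
There are $I=O(DL)$ iterations. Each makes $O(DL)$ subroutine calls of $O(DL)$ queries each, and at most $nm$ probes. So the number of queries never exceeds some $Q=O(D^3L^3)$.

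To query agent $i$ at $\bz$, take any action $a$, use the mechanism with $\bx(a,\cdot)=\bz/\|\bz\|_1$, and replace $a$ by the agent's response. Do this $\lceil\kappa^{-1}\ln(2Q/\epsilon)\rceil=O(L/\kappa)$ times and answer with the final $a$. By (R2), some response lies in $BR_i(\bz)$, except with probability $\epsilon/(2Q)$. By (R1), all later responses then lie in $BR_i(\bz)$ too. This proves the bound on the number of rounds, and all answers are correct with probability at least $1-\epsilon/2$.

\medskip\noindent\textbf{Step 2: Genericity.}
Let $S=M/\epsilon\ge4$. From $D\le M^2$ we get $1/\tau\le42S^4\le S^7$ and $I\le S+1+168S^2\ln S\le S^7$. There are at most $n+nmI\le2S^8$ probes. By Lemma~\ref{lem:probe}, each fails to be generic with probability at most $2S^{-10}$. So all are generic except with probability $4S^{-2}\le\epsilon/2$. For the rest of the proof, fix a run in which all probes are generic and all answers are correct.

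\medskip\noindent\textbf{Step 3: The reports satisfy \eqref{eq:valid}.}
By Lemma~\ref{lem:probe}, every stored $\bh_{i,b}$ is an anchor for $b$. Define $\bth\in[0,1]^D$ by
\[
\theta_{i,b,c}=u_i(b,\bh_{i,b})-u_i(c,\bh_{i,b})
\]
if $b$ enters $B_i$ at some time in this run and $c\in A_i$, and by zero otherwise. Since $\bx(a,\cdot)=\sum_j\alpha_jp_i^j(a)\bp^j_{-i}$, we have
\[
\varphi_i(a,b,\bx)=\sum_j\alpha_j\,p_i^j(a)\big(\ell_i(a,\bp^j_{-i})-\ell_i(b,\bp^j_{-i})\big).
\]
Lemma~\ref{lem:envelope} therefore gives $|\langle\bq_{i,a,b},\bth\rangle-\varphi_i(a,b,\bx)|\le2\tau$ for $a,b\in B_i$. If $c=c(i,a)\in B_i$, Lemma~\ref{lem:probe} then yields
\begin{equation}\label{eq:cert}
\langle\bq_{i,a,c},\bth\rangle\ \ge\ \max_{b\in A_i}\varphi_i(a,b,\bx)-3\tau\ \ge\ -3\tau .
\end{equation}
So every report that is examined satisfies \eqref{eq:valid} with $\sigma=\tau/R$.

\medskip\noindent\textbf{Step 4: Termination and accuracy.}
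Lemma~\ref{lem:cuts} is deterministic, so it applies to this run and this $\bth$. There are at most $6D\ln(2R/\tau)$ cuts and at most $nm-n$ additions. Hence the algorithm returns from inside the loop. At that moment all reports are uninformative, and \eqref{eq:cert} gives
\[
\max_{b\in A_i}\varphi_i(a,b,\bx)\le39D^2\tau+3\tau\le\epsilon\qquad\text{for all }i\text{ and }a\in B_i .
\]
For $a\notin B_i$ we have $\bx(a,\cdot)=0$. Thus $\gap(\bx)\le\epsilon$.
\end{proof}

\section{Algorithm for bounded-regret recommendations}
\label{sec:regret}
We now continue from a warm start. The unknown is the whole utility table $\bu\in[0,1]^N$, where $N=nM$, and we view every $\bv\in\R^N$ as a game. Let $\bq_i(a,b,\bx)\in\R^N$ be the vector defined by
\[
\langle\bq_i(a,b,\bx),\bv\rangle=\langle\bx(a,\cdot),\bv_i(b,\cdot)-\bv_i(a,\cdot)\rangle .
\]
It is linear in $\bx$, has $\ell_1$ norm at most $2$, and satisfies $\langle\bq_i(a,b,\bx),\bu\rangle=\varphi_i(a,b,\bx)$. The bounds below contain powers of $N$, and the accuracy of the warm start will absorb them.

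\subsection{Bounded-regret recommendations}
Time is divided into \emph{epochs}. An epoch has an integer parameter
\begin{equation}\label{eq:H}
H\ge208N^2/\kappa
\end{equation}
and receives a mechanism $\bx_0$, which we call \emph{good} if $\gap(\bx_0)\le H^{-3}$. Its task is to produce a good input for the next epoch, whose parameter is $2H$. It consists of a sequence of \emph{passes}.

\paragraph{Selecting the target.}
The knowledge set starts as the set of games in $[-2,2]^N$ for which $\bx_0$ is a $2H^{-3}$-CE. This is a convex body, since it contains a neighborhood of the origin. Each pass aims at a CE $\hat\bx$ of the game at the center of gravity.

\paragraph{Generating recommendations.}
A pass moves from $\bx_0$ to $\hat\bx$ in $H^2$ equal steps and then stays at $\hat\bx$ for $H^5$ rounds. The mechanism and the slack in its $t$-th round are
\begin{equation}\label{eq:path}
\bx_t=\bx_0+\min\{1,t/H^2\}\,(\hat\bx-\bx_0),\qquad
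s_t=\begin{cases}2H^{-3},&t\le H^2,\\ 2H^{-7},&t>H^2.\end{cases}
\end{equation}

\paragraph{Deciding when to turn back.}
In the game $\cg(\cC)$, the mechanism $\bx_0$ is a $2H^{-3}$-CE and $\hat\bx$ is a CE. By linearity, every pair $(\bq_i(a,b,\bx_t),s_t)$ is a report for $\cC$. The moderator ignores responses whose reports are uninformative. The first informative report \emph{interrupts} the pass.

\begin{algorithm}[h]
\caption{One epoch}
\label{alg:epoch}
\DontPrintSemicolon
\KwIn{Mechanism $\bx_0$, parameter $H$}
\KwOut{Input mechanism for the next epoch}
$\cC\gets\{\bv\in[-2,2]^N:\langle\bq_i(a,b,\bx_0),\bv\rangle\le2H^{-3}\text{ for all }i,a,b\}$\;
\Repeat{a pass ends without interruption}{
 Start a pass, and let $\hat\bx$ be a CE of the game $\cg(\cC)$\;
 \For{$t=1,\dots,H^2+H^5$}{
  Use $\bx_t$ from \eqref{eq:path}, recommend $\ba\sim\bx_t$, and observe $\ba^\star$\;
  \If{$(\bq_i(a_i,a_i^\star,\bx_t),s_t)$ is informative for some $i$}{
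   cut $\cC$ with one such report and interrupt the pass\;}
 }
}
\Return $\hat\bx$\;
\end{algorithm}

\paragraph{Regret bound.}
For $\delta\in(0,1]$ put
\[
H_0=\big\lceil(1501\,nN^3/(\kappa\delta))^2\big\rceil,\qquad \epsilon_0=H_0^{-8}.
\]
We run epochs with parameters $H_0,2H_0,4H_0,\dots$, each receiving the output of the one before. All of these parameters satisfy \eqref{eq:H}.

\begin{theorem}\label{thm:warm}
Let the agents be $\kappa$-responsive, and let the possibly random input of the first epoch satisfy $\Pr[\gap(\bx_0)>\epsilon_0]\le\epsilon_0$. Then the expected regret of all epochs together is at most $\delta$.
\end{theorem}

\begin{theorem}\label{thm:main}
Let the agents be $\kappa$-responsive. Run Algorithm~\ref{alg:start} with accuracy $\epsilon_0$ and then run the epochs. There is a number $T_0=O\big(\kappa^{-1}n^3m^6\log^4(M/(\kappa\delta))\big)$ such that, in every game with utilities in $[0,1]$,
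\[
\E\sum_{t>T_0}r_t\le\delta
\qquad\text{and}\qquad
\sup_T\Reg_T\le nT_0+\delta .
\]
In particular, the algorithm with $\kappa=1/m$ and $\delta=1$ has $\sup_T\Reg_T=O(n^8m^7\log^4m)$ under BR feedback and under QR feedback with any $\beta\ge0$.
\end{theorem}

\subsection{Proof of Theorems~\ref{thm:warm} and~\ref{thm:main}}
The proof rests on two lemmas. The first shows that an epoch has a good output with high probability even if its input is bad, so failures do not propagate. The second shows that an epoch with a good input is cheap. We use two consequences of \eqref{eq:H} and $N\ge8$: $26N^2\le H/8$ and $\ln H\le\sqrt H/4$.

\begin{lemma}\label{lem:any}
For any input $\bx_0$, an epoch has at most $50N\ln H\le H$ passes and regret at most $H^7$. Conditionally on the history before the epoch, its output has gap larger than $(2H)^{-3}$ with probability at most $(2H)^{-8}$.
\end{lemma}

\begin{proof}
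If $\bx_0$ is bad, the true game may lie outside the knowledge set. However, a scaled copy of it always lies inside. Take $\bth=H^{-3}\bu$ and $\sigma=H^{-7}$. Since $\gap(\bx_0)\le1$, every $\bv\in\bth+[-\sigma,\sigma]^N$ has
\[
\langle\bq_i(a,b,\bx_0),\bv\rangle\le H^{-3}+2\sigma\le2H^{-3},
\]
so this cube lies in the initial body. Every observed report has $\langle\bq,\bth\rangle\ge0$ by (R1), and $\sigma\|\bq\|_1\le2H^{-7}\le s_t$. Thus Lemma~\ref{lem:cuts} applies.

All passes but one end with a cut, so their number is at most $1+6N\ln(2H^7)\le50N\ln H$. This is at most $H$ because $50N\le4\sqrt H$. A pass has at most $2H^5$ rounds, each with regret at most $n\le H/2$. The regret of the epoch is therefore at most $H^7$.

By Lemma~\ref{lem:cuts}, an uninformative report in a round $t>H^2$ satisfies
\[
\varphi_i(a_i,a_i^\star,\hat\bx)=H^3\langle\bq,\bth\rangle\le26N^2H^{-4}\le(2H)^{-3}.
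\]
Suppose a pass has $\gap(\hat\bx)>(2H)^{-3}$. By \eqref{eq:detect}, each of its last $H^5$ rounds, if reached, interrupts it with conditional probability at least $\kappa(2H)^{-3}$. So it ends without interruption with probability at most $\exp(-\kappa H^2/8)\le e^{-H}$. A union bound over the passes gives $He^{-H}\le(2H)^{-8}$.
\end{proof}

\begin{lemma}\label{lem:good}
If $\bx_0$ is good, then the expected regret of the epoch, conditionally on the history before it, is at most $1500\,nN^3\ln H/(\kappa H)$.
\end{lemma}

\begin{proof}
Since $\gap(\bx_0)\le H^{-3}$, the verification in the previous proof now also holds with $\bth=\bu$ and $\sigma=H^{-7}$. By Lemma~\ref{lem:cuts}, every uninformative report satisfies
\begin{equation}\label{eq:small}
\varphi_i(a_i,a_i^\star,\bx_t)\le13N^2s_t\le\Gamma,\qquad\text{where }\Gamma=26N^2H^{-3}.
\end{equation}
Condition on the history up to the start of a pass. This fixes the whole path $(\bx_t)$. Let $\nu$ be the index of the last round of the pass.

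\medskip\noindent\textbf{Step 1: Rounds before the last.}
All reports in these rounds are uninformative. By \eqref{eq:small}, their total regret is at most
\[
13nN^2\big(H^2\cdot2H^{-3}+H^5\cdot2H^{-7}\big)=26nN^2\big(H^{-1}+H^{-2}\big).
\]

\noindent\textbf{Step 2: The last round.}
Let $Z_t=\max\{\gap(\bx_t)-\Gamma,0\}$, so that the last round has regret at most $n(\Gamma+Z_\nu)$. We have $Z_0=0$ because $\bx_0$ is good. Also $|Z_t-Z_{t-1}|\le\|\bx_t-\bx_{t-1}\|_1\le2H^{-2}$, and hence
\[
Z_t^2-Z_{t-1}^2\le2Z_t(Z_t-Z_{t-1})\le4H^{-2}Z_t .
\]
Let $E_t$ be the event that the pass is interrupted in round $t$. If $Z_t>0$, a response that gains $\gap(\bx_t)$ violates \eqref{eq:small}, so its report is informative. By \eqref{eq:detect},
\[
\Pr[E_t]\ge\kappa Z_t\Pr[\nu\ge t],
\]
and this also holds trivially if $Z_t=0$. The events $E_t$ are disjoint, so
\[
\E[Z_\nu^2]=\sum_t\Pr[\nu\ge t]\,(Z_t^2-Z_{t-1}^2)
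\le\frac4{\kappa H^2}\sum_t\Pr[E_t]\le\frac4{\kappa H^2}.
\]
Therefore $\E Z_\nu\le2/(\sqrt\kappa H)$.

\medskip\noindent\textbf{Step 3: Summing over passes.}
The conditional expected regret of the pass is at most
\[
26nN^2\big(H^{-1}+H^{-2}+H^{-3}\big)+\frac{2n}{\sqrt\kappa H}\le\frac{30nN^2}{\kappa H}.
\]
By Lemma~\ref{lem:any}, there are at most $50N\ln H$ passes.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:warm}]
The epoch with parameter $H=2^kH_0$ has a bad input with probability at most $H^{-8}$. For $k=0$ this follows from the assumption, and for $k\ge1$ it follows from Lemma~\ref{lem:any} applied to the preceding epoch. By Lemmas~\ref{lem:any} and~\ref{lem:good}, its expected regret is at most
\[
\frac{1500\,nN^3\ln H}{\kappa H}+H^{-8}\cdot H^7\le\frac{1501\,nN^3}{\kappa}\cdot\frac{\ln H}H .
\]
Finally,
\[
\sum_{k\ge0}\frac{\ln(2^kH_0)}{2^kH_0}=\frac{2\ln H_0+2\ln2}{H_0}\le\frac{4\ln H_0}{H_0}\le\frac1{\sqrt{H_0}}\le\frac{\kappa\delta}{1501\,nN^3}.
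\]
Regrets are nonnegative, so the claim follows by monotone convergence.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $n\le M$, we have $\log(M/\epsilon_0)=O(\log(M/(\kappa\delta)))$. By Theorem~\ref{thm:start}, Algorithm~\ref{alg:start} always ends within a number $T_0$ of rounds of the stated order, and its output meets the hypothesis of Theorem~\ref{thm:warm}. Every round after $T_0$ belongs to an epoch, so $\E\sum_{t>T_0}r_t\le\delta$. Each of the first $T_0$ rounds has regret at most $n$. The last assertion follows because both choice models are $1/m$-responsive and $\log(mM)\le(n+1)\log m$.
\end{proof}

\appendix
\section{Omitted proofs from Sections~\ref{sec:model} and~\ref{sec:start}}
We use two classical facts about a convex body in $\R^d$. Gr\"unbaum's inequality \cite{Grunbaum} says that every closed halfspace containing its center of gravity contains at least a $1/e$ fraction of its volume. The Minkowski--Radon inequality (see \cite{Schneider}) says that the distance from its center of gravity to any supporting hyperplane is at least $1/(d+1)$ times its width in the normal direction.

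\subsection{Proof of Lemma~\ref{lem:cuts}}
\label{app:cuts}
For $\bv\in\bth+[-\sigma,\sigma]^d$ and any report in the sequence,
\[
\langle\bq,\bv-\bg\rangle\ge\langle\bq,\bth\rangle-\sigma\|\bq\|_1-\langle\bq,\bg\rangle\ge-3s .
\]
So the cube survives every cut. In particular $\bth\in\cC$ at all times, and an uninformative report has $\langle\bq,\bth\rangle\le\langle\bq,\bg\rangle+\wid(\cC,\bq)\le13d^2s$.

Now take an informative report, and let $\bv_0$ minimize $\langle\bq,\cdot\rangle$ over $\cC$. By the Minkowski--Radon inequality,
\[
\langle\bq,\bg-\bv_0\rangle>\frac{12d^2s}{d+1}\ge6ds .
\]
Apply the map $\bv\mapsto(1-\frac1{2d})\bv+\frac1{2d}\bv_0$ to the set $\{\bv\in\cC:\langle\bq,\bv-\bg\rangle\le0\}$. The image lies in $\cC$, and its points satisfy $\langle\bq,\bv-\bg\rangle<-3s$, so the cut removes it. By Gr\"unbaum's inequality, the image holds at least a fraction $(1-\frac1{2d})^d/e\ge1/(2e)>1/6$ of the volume of $\cC$. After $k$ cuts we therefore have $(2\sigma)^d\le(5/6)^k4^d\le e^{-k/6}4^d$, which gives $k\le6d\ln(2/\sigma)$. \qed

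\subsection{Proof of Lemma~\ref{lem:hope}}
\label{app:hope}
Index coordinates by the $d\le D$ triples $(i,a,b)$ with $a,b\in B_i$, and let $Y_0=\{\by\in\R_+^d:\|\by\|_1\le1\}$. At step $j$ put $\by^j=\cg(Y_{j-1})$. Let $\bp_i^j$ be a stationary distribution of the continuous-time Markov chain on $B_i$ with rates $y^j_{i,a,b}$, so that
\[
\sum_ap_i^j(a)\,y^j_{i,a,b}=p_i^j(b)\sum_cy^j_{i,b,c}\qquad\text{for all }b\in B_i .
\]
Call the subroutine at the product $\bp^j$ of these distributions, and define
\[
\rho^j_{i,a,b}=p_i^j(a)\big(\hat\ell_i^j(a)-\hat\ell_i^j(b)\big).
\]
Then $\|\brho^j\|_\infty\le4R$. By stationarity, the coefficient of each $\hat\ell_i^j(b)$ in $\langle\by^j,\brho^j\rangle$ vanishes, so $\langle\by^j,\brho^j\rangle=0$.

Stop if some convex combination of $\brho^1,\dots,\brho^j$ has all coordinates at most $\tau$. Otherwise $\brho^j\ne0$, and we set $Y_j=\{\by\in Y_{j-1}:\langle\by,\brho^j\rangle\ge0\}$. By Gr\"unbaum's inequality, this is a convex body with at most $1-1/e\le e^{-1/3}$ times the volume of $Y_{j-1}$.

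Suppose we have not stopped after $k$ steps. By the minimax theorem, some probability vector $\bar\by$ has $\langle\bar\by,\brho^j\rangle>\tau$ for all $j\le k$. Let $\eta=\tau/(\tau+4R)$. Every $\by\in(1-\eta)\bar\by+\eta Y_0$ lies in $Y_0$ and satisfies $\langle\by,\brho^j\rangle\ge(1-\eta)\tau-4R\eta=0$ for all $j\le k$, so it lies in $Y_k$. Comparing volumes gives $\eta^d\le e^{-k/3}$, and hence $k\le3D\ln(1+4R/\tau)$. \qed

\end{document}
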